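# The Exact Worst-Case Convergence Rate of Strongly Convex Federated Learning with Unequal Data and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how far the energy of federated learning (FL) over a wireless network can be reduced by changing the learning algorithm. There are $K\ge2$ users with smooth, strongly convex losses, and each has its own data size and curvature constants. User $k$ evaluates its gradient a fixed number $I_k$ of times between two synchronous uploads. We determine the best worst-case linear convergence factor per global iteration, over all randomized algorithms and with the model dimension unrestricted. It is the feasibility threshold of an explicit system of linear matrix inequalities. For any fixed resource allocation, this gives the minimum energy and completion time up to a factor $1+o(1)$ as the target error tends to zero. As the condition number $\kappa$ grows, the convergence factor becomes $1-(r+o(1))/\sqrt\kappa$, and we obtain $r$ from a trigonometric formula. For example, suppose that one user holds a share $\omega>1/2$ of the curvature-weighted data. The largest possible $r$ is then $1/\sqrt{\omega(1-\omega)}$. It is reached exactly when that user runs at least $\pi/\arccos\omega$ local iterations and every other user runs at least three.

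## I. Introduction

A wireless device that takes part in FL spends energy on local iterations and on uploads. To balance the two, a designer must know how many uploads a local iteration can save. Yang et al. [1] base their resource allocation on a convergence bound for the approximate Newton method of [2]. With local accuracy $\eta$, condition number $\kappa$, and target error $\epsilon$, their bound prescribes at least $2\kappa^3\ln(1/\epsilon)/(1-\eta)$ global iterations. A related design appears in [3]. Such bounds concern one algorithm, and they give every user the same local accuracy.

The fundamental limits have been studied in several works. The order $\sqrt\kappa\ln(1/\epsilon)$ is attained by accelerated gradient descent and by the local method in [4]. Under a span-type restriction on the algorithm, it cannot be improved even with unlimited local computation [5]. Local computation therefore acts on the coefficient of this order, and the energy is proportional to that coefficient.

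Sharp coefficients are known at the two extremes. With one gradient per iteration, the optimal factor is $1-1/\sqrt\kappa$ [6]–[8], with refinements in [9], [10]. With exact local proximal steps, FedSplit attains $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [11], and [12] tunes the underlying splitting method for two functions with different constants. Between the extremes, the numerical worst-case study in [13] found that one gradient tracking method stops improving after two local updates. Matrix inequalities are used in [14], [15] to analyze and synthesize algorithms. However, these works do not identify the best rate over all algorithms when users have finite, unequal computation budgets.

This paper gives that rate. The contributions are as follows.

- For arbitrary data sizes, curvature constants, and budgets $I_1,\dots,I_K$, we characterize the optimal convergence factor exactly, at every condition number (Theorem 1).
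- We give an algorithm that approaches this factor while uploading two vectors per global iteration. The matching lower bound allows randomization and unlimited messages, and it uses a large model dimension.
- We solve the limit $\kappa\to\infty$ (Theorem 2). A user that runs $I$ local iterations contributes through the ratio $\sin(I\theta/2)/\sin(\theta/2)$ until $I\theta$ reaches $\pi$. The angle $\theta$ depends on the whole network.
- In the same limit, we find when further local iterations become useless (Corollaries 1–3). This threshold is unbounded over networks.

Our potential function follows the approach of [6], [7]. The hard losses extend the chains of affine functions in [8], [16], and the random rotation is from [17]. Turning dual multipliers into a fixed-step method is an idea of [18].

Section II describes the system model. Section III derives the optimal rate and the minimum energy. Section IV treats large condition numbers, Section V evaluates the formulas, and Section VI concludes.

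## II. System Model

A base station (BS) serves $K\ge2$ users, and user $k$ holds $D_k$ samples.

### A. Computation and Transmission Model

We use the cost model of [1]. One local iteration of user $k$ takes $c_kD_k$ CPU cycles at frequency $f_k$, and each cycle consumes energy $\varsigma f_k^2$. One upload takes time $t_k$ at power $p_k$. The downlink is free. Hence, $n$ global iterations require energy $nE_0$ and time $nT_0$, where

$$E_0=\sum_{k=1}^K\big(\varsigma I_kc_kD_kf_k^2+t_kp_k\big),\qquad T_0=\max_k\Big(\frac{I_kc_kD_k}{f_k}+t_k\Big).\tag{1}$$

An upload is assumed to carry two model-sized real vectors. This is the amount that each user sends per global iteration in [1].

### B. FL Model

The goal is to minimize $F=\sum_k(D_k/D)F_k$ on $\mathbb R^d$, where $D=\sum_kD_k$, starting from $w=0$. The loss $F_k$ is $\gamma_k$-strongly convex and has an $L_k$-Lipschitz gradient, with known constants $0<\gamma_k<L_k$. It need not be twice differentiable. Define

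$$\omega_k=\frac{D_k(L_k-\gamma_k)}{\sum_jD_j(L_j-\gamma_j)},\qquad \kappa=\frac{\sum_kD_kL_k}{\sum_kD_k\gamma_k},\qquad \mu=\frac1{\kappa-1}.$$

We call $\omega_k$ the *share* of user $k$. With common curvature constants, it equals $D_k/D$. The function $\phi_k=(F_k-\frac{\gamma_k}2\|\cdot\|^2)/(L_k-\gamma_k)$ is an arbitrary convex function with a 1-Lipschitz gradient. Moreover, $F$ is a positive multiple of

$$\sum_k\omega_k\phi_k(w)+\frac\mu2\|w\|^2.\tag{2}$$

The minimizer is denoted by $w^*$.

In each global iteration, user $k$ evaluates $(F_k,\nabla F_k)$ at $I_k\ge1$ successive points. Each point may be any measurable function of a shared random seed, of all evaluations made by all users in earlier global iterations, and of the user's own earlier evaluations. After $n$ global iterations, the BS outputs a model $\hat w$ computed from all this information.

Let $\epsilon(n)$ be the infimum of the numbers $\epsilon$ for which some algorithm guarantees

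$$F(\hat w)-F(w^*)\le\epsilon\,\big(F(0)-F(w^*)\big)$$

with probability at least $1/2$, for every $d$ and all admissible losses.

## III. Optimal Convergence Rate and Minimum Energy

### A. Problem Formulation

Fix $\rho\in(0,1)$. For each user, choose a quadratic form $M_k(a,b)$ in two real variables, numbers $z_{k,0},\dots,z_{k,I_k}$, and numbers $\tau_{k,1},\dots,\tau_{k,I_k}$. Write

$$\Delta_{k,i}=z_{k,i}-z_{k,i-1},\qquad Q_{k,i}(a,b)=M_k(a,b)+z_{k,i}\,ab.$$

These variables form a *certificate at $\rho$* if, for all $k$ and $1\le i\le I_k$,

$$z_{k,0}=\rho^2z_{k,I_k},\qquad 0\le\Delta_{k,i}\le\tau_{k,i}\le z_{k,i},\tag{3a}$$

$$\tau_{k,i}\alpha^2-\alpha(\tau_{k,i}a+\Delta_{k,i}b)+Q_{k,i}(a,b)>0\quad\forall(\alpha,a,b)\ne0,\tag{3b}$$

$$\sum_k\omega_kM_k\big(a_k,\,a_k+\bar a/\mu\big)\le0\quad\forall a\in\mathbb R^K,\ \text{ where }\bar a=\sum_k\omega_ka_k.\tag{3c}$$

Equivalently, (3b) says that $\tau_{k,i}>0$ and that $Q_{k,i}(a,b)-(\tau_{k,i}a+\Delta_{k,i}b)^2/(4\tau_{k,i})$ is positive definite. Define

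$$\rho^*=\inf\{\rho\in(0,1):\text{a certificate at }\rho\text{ exists}\}.$$

We identify each form with its symmetric $2\times2$ matrix. A form is applied to a pair of vectors by summing over coordinates.

### B. FL Algorithm

In Algorithm 1, user $k$ keeps estimates $\hat g_k$ and $\hat y_k$ of $\nabla\phi_k(w^*)$ and $w^*-\nabla\phi_k(w^*)$, together with an averaged point $v_k$.

---

**Algorithm 1** FL Algorithm for a Given Certificate

1. In the first global iteration, each user sets $\hat g_k=\nabla\phi_k(0)$ and $\hat y_k=v_k=-\hat g_k$, and skips step 2.
2. For $i=1,\dots,I_k$, user $k$ performs the following updates. The index $k$ is omitted, and $(\beta_1,\beta_2)^T=\frac12Q_i^{-1}(\tau_i,\Delta_i)^T$.
$$x=\hat g+v+\frac{\Delta_i}{\tau_i}(\hat y-v),\qquad\delta=\nabla\phi(x)-\hat g,$$
$$v\leftarrow v+\frac{\tau_i}{z_i}\big(x-\nabla\phi(x)-v\big),\qquad\hat g\leftarrow\hat g+\beta_1\delta,\qquad\hat y\leftarrow\hat y-\beta_2\delta.$$
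3. Each user uploads $(\hat g_k,\hat y_k)$.
4. The BS minimizes $\sum_k\omega_kQ_{k,I_k}(g_k-\hat g_k,\,\hat y_k-y_k)$ over $w$ and all $(g_k,y_k)$, subject to $g_k+y_k=w$ for all $k$ and $\sum_k\omega_kg_k+\mu w=0$. The global model is $w$, and user $k$ replaces $(\hat g_k,\hat y_k)$ by $(g_k,y_k)$.
5. Repeat steps 2–4.

---

**Lemma 1.** *A certificate at $\rho$ implies $\epsilon(n)\le C\rho^{2n}$ for all $n\ge1$, where $C$ does not depend on $n$. Algorithm 1 attains this bound.*

*Proof:* See Appendix A. □

### C. Lower Bound

A pair of vectors $(G,Y)$ is called *$I$-resistant at $\rho$* if the following holds, possibly in a larger Euclidean space. There are vectors $P_1,\dots,P_I$ and numbers $h_1,\dots,h_I$ such that, with $h_{I+1}=\rho^2h_1$ and for every $i$,

$$\langle P_i-G,P_l\rangle=0\quad\text{for }l<i,\tag{4a}$$

$$h_i\le\langle P_i,Y\rangle-\frac{\langle G,Y\rangle}{1-\rho^2},\tag{4b}$$

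$$h_i-h_{i+1}\ge\max\{0,\langle P_i-G,P_i\rangle\}.\tag{4c}$$

Condition (4c) forces $h_1\ge\dots\ge h_{I+1}\ge0$. The vectors $P_i$ will be the successive gradient directions that a user discovers during one global iteration.

An *obstruction at $\rho$* consists of vectors $X\ne0$ and $G_1,\dots,G_K$, and a number $\mu'\ge\mu$. We require that $\sum_k\omega_kG_k=\mu'X$ and that each pair $(G_k,G_k+X)$ be $I_k$-resistant at $\rho$.

**Lemma 2.** *An obstruction at $\rho$ implies $\epsilon(n)\ge\rho^{2n}/(2\kappa)$ for all $n\ge1$.*

*Proof:* See Appendix B. □

The next lemma shows that no gap is left between the two constructions.

**Lemma 3.** *At every $\rho\in(0,1)$, there is either a certificate or an obstruction.*

*Proof:* See Appendix C. □

**Theorem 1.** *For all $K\ge2$, all shares, all budgets, and all $\kappa>1$, we have $0<\rho^*<1$ and*

$$\lim_{n\to\infty}\epsilon(n)^{1/(2n)}=\rho^*.$$

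*Hence, for any fixed resource allocation, the minimum energy and completion time that guarantee error $\epsilon$ are $n(\epsilon)E_0$ and $n(\epsilon)T_0$, where*

$$n(\epsilon)=\big(1+o(1)\big)\frac{\ln(1/\epsilon)}{2\ln(1/\rho^*)}\qquad(\epsilon\to0).\tag{5}$$

*Proof:* Gradient descent converges linearly. By Lemma 2, there is no obstruction at $\rho$ close to 1, so Lemma 3 gives $\rho^*<1$. Lemma 1 bounds the upper limit by $\rho^*$. At every $\rho<\rho^*$ there is an obstruction by Lemma 3, so Lemma 2 bounds the lower limit by $\rho^*$.

To see that $\rho^*>0$, take $G_k=\mu X+S_k$, with nonzero $S_k\perp X$ and $\sum_k\omega_kS_k=0$. For $G=G_k$ and $Y=G_k+X$, set $h_i=0$ and $P_i=\frac12(G+\|G\|Y/\|Y\|)$. Then $\langle P_i-G,P_i\rangle=0$. Since $G$ and $Y$ are not parallel, $\langle P_i,Y\rangle>\langle G,Y\rangle$. Thus, (4) holds for small $\rho$. □

### D. Complexity Analysis

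For fixed $\rho$, system (3) is linear in $O(\sum_kI_k)$ variables. Its matrix constraints consist of $\sum_kI_k$ inequalities of size $3\times3$ and one of size $K\times K$. Lemmas 2 and 3 and Theorem 1 show that it is feasible at every $\rho\in(\rho^*,1)$. The BS can therefore find $\rho^*$ by bisection before training. By (5), the best budgets and resources for high-accuracy training minimize $E_0/\ln(1/\rho^*)$, with the deadline imposed on $T_0/\ln(1/\rho^*)$.

## IV. Solution for Large Condition Numbers

For $\lambda>0$, define

$$\theta(\lambda)=2\arcsin\min\Big\{1,\frac1{2\sqrt\lambda}\Big\},\qquad H_I(\lambda)=\frac1{4\lambda\sin^2\big(\frac12\min\{I\theta(\lambda),\pi\}\big)}.\tag{6}$$

Thus, $H_I=\sin^2(\theta/2)/\sin^2(I\theta/2)$ when $I\theta<\pi$, and $H_I=1/(4\lambda)$ otherwise. Let

$$\Lambda=\Big\{\lambda\in(0,\infty)^K:\ \sum_k\omega_k(\lambda_k-1)a_k^2\le0\ \text{ whenever }\sum_k\omega_ka_k=0\Big\}.$$

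**Theorem 2.** *Fix the shares and the budgets. As $\kappa\to\infty$, we have $\sqrt\kappa\,(1-\rho^*)\to r$, where*

$$\frac1{r^2}=\min_{\lambda\in\Lambda}\ \sum_{k=1}^K\omega_kH_{I_k}(\lambda_k).\tag{7}$$

*Proof:* See Appendix D. □

Letting $\epsilon\to0$ and then $\kappa\to\infty$, the minimum number of global iterations is asymptotic to $\sqrt\kappa\ln(1/\epsilon)/(2r)$. If all $I_k=1$, then $r=1$, so $r$ is the speed-up due to local computation. The following corollaries solve (7) in three cases.

**Corollary 1.** *Let $(m_k,s_k)$ equal $(1,0)$, $(\frac13,\frac13)$, or $(\frac14,\frac12)$ according as $I_k=1$, $I_k=2$, or $I_k\ge3$. Then $r^{-2}\le\sum_k\omega_km_k$. Equality holds if and only if $2\max_k\omega_ks_k\le\sum_k\omega_ks_k$.*

**Corollary 2.** *Let user 1 have the largest share, and put $\omega=\max\{\omega_1,1/2\}$. Then $r\le1/\sqrt{\omega(1-\omega)}$. Equality holds if and only if $I_1\ge\pi/\arccos\omega$ and $I_k\ge3$ for all $k\ne1$.*

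**Corollary 3.** *Suppose that one user, with any share $\omega\in(0,1)$, runs $I$ local iterations, and that all other users run one. Then*

$$\frac1{r^2}=1-\omega+\frac{\omega\sin^2(\theta/2)}{\sin^2\big(\frac12\min\{I\theta,\pi\}\big)},\qquad\text{where }\ \sin\frac\theta2=\sqrt{\frac{1-\omega}{4-\omega}}.\tag{8}$$

*Proof:* See Appendix E. □

Corollary 1 separates two regimes. When its condition holds, the users contribute additively, and no fourth local iteration is useful to a user that already runs three. When it fails, one user dominates and the rate is strictly better than the additive value. A user can dominate through its share. It can also dominate by being the only user with spare computation, as in Corollary 3. The threshold in Corollary 2 grows as $\pi/\sqrt{2(1-\omega)}$ when $\omega\to1$.

## V. Numerical Results

Table I evaluates (8). The last column is the smallest $I$ that attains the speed-up of unlimited local computation.

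**Table I.** Optimal speed-up $r$ when one user runs $I$ local iterations and the others run one.

| $\omega$ | $I=2$ | $I=3$ | $I=4$ | $I=6$ | Large $I$ | Saturation |
|---|---|---|---|---|---|---|
| 0.5 | 1.24 | 1.31 | 1.32 | 1.32 | 1.32 | 5 |
| 0.9 | 1.73 | 2.19 | 2.45 | 2.70 | 2.78 | 9 |
| 0.99 | 1.97 | 2.88 | 3.70 | 5.09 | 8.67 | 28 |

As an example, take $\omega=0.9$ and $E_0\propto1+0.1I$, with no deadline. The limiting energy is proportional to $(1+0.1I)/r$ and is minimized at $I=4$. This choice uses 48% less energy than the best algorithm with $I=1$.

## VI. Conclusions

We have determined the optimal worst-case linear rate of smooth, strongly convex FL for users with unequal data, curvature, and computation. The rate gives the leading term of the minimum energy at high accuracy, and it reduces to a trigonometric formula for large condition numbers. The results assume synchronous uploads, full participation, budgets that are constant over time, and unrestricted dimension. Quantized uploads and time-varying schedules are not covered.

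## Appendix A: Proof of Lemma 1

Fix a user and omit $k$. Put $g^*=\nabla\phi(w^*)$, $y(x)=x-\nabla\phi(x)$, $y^*=y(w^*)$, and

$$R(x)=\phi(x)-\phi(w^*)-\langle g^*,x-w^*\rangle-\tfrac12\|\nabla\phi(x)-g^*\|^2.$$

A convex function with a 1-Lipschitz gradient satisfies [19, Thm. 2.1.5]

$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\tfrac12\|\nabla\phi(x')-\nabla\phi(x)\|^2.$$

Expanding the squares shows that this is the same as

$$R(x')\ge R(x)+\langle\nabla\phi(x)-g^*,\,y(x')-y(x)\rangle.\tag{A.1}$$

Call a pair $(v,e)$ *admissible* if $e\ge R(x)+\langle\nabla\phi(x)-g^*,v-y(x)\rangle$ for all $x$. Taking $x=w^*$ shows that then $e\ge0$. By (A.1), every pair $(y(x'),R(x'))$ is admissible, including $(y^*,0)$. Convex combinations of admissible pairs are admissible.

We attach a number $e$ to the stored point $v$. Initially $e=R(0)$. In local iteration $i$, we set $z_ie^+=\tau_iR(x)+(z_i-\tau_i)e$, where $+$ marks updated values. By (3a), the pair $(v,e)$ stays admissible.

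Let $a=\hat g-g^*$ and $b=y^*-\hat y$. The choice of $x$ gives

$$\tau_iy(x)-(\tau_i-\Delta_i)v=\Delta_i\hat y-\tau_i\delta.$$

Add the admissibility inequalities of $(v,e)$ and $(y^*,0)$ at $x$, with weights $\tau_i-\Delta_i$ and $\Delta_i$. This yields

$$\tau_iR(x)\le(\tau_i-\Delta_i)e-\langle a+\delta,\ \Delta_ib+\tau_i\delta\rangle,$$

and therefore

$$z_ie^+\le z_{i-1}e-\Delta_i\langle a,b\rangle-\langle\delta,\tau_ia+\Delta_ib\rangle-\tau_i\|\delta\|^2.\tag{A.2}$$

Next, $(a^+,b^+)=(a+\beta_1\delta,b+\beta_2\delta)$. With $\ell=(\tau_i,\Delta_i)^T$, we have

$$Q_i(a^+,b^+)=Q_i(a,b)+\langle\delta,\tau_ia+\Delta_ib\rangle+\tfrac14\ell^TQ_i^{-1}\ell\,\|\delta\|^2.\tag{A.3}$$

Condition (3b) gives $\frac14\ell^TQ_i^{-1}\ell\le\tau_i$. Adding (A.2) and (A.3), we obtain

$$z_ie^++Q_i(a^+,b^+)\le z_{i-1}e+Q_{i-1}(a,b).\tag{A.4}$$

Let $V_t$ be the value of $\sum_k\omega_k[z_{k,I_k}e_k+Q_{k,I_k}(a_k,b_k)]$ just after the $t$-th execution of step 4. At that moment, $b_k=a_k+\bar a/\mu$. Since $Q_{k,0}=\rho^2Q_{k,I_k}+(1-\rho^2)M_k$, condition (3c) gives

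$$\sum_k\omega_k\big[z_{k,0}e_k+Q_{k,0}(a_k,b_k)\big]\le\rho^2V_t.$$

By (A.4), the local iterations do not increase this sum as the index moves from $0$ to $I_k$. Step 4 is an orthogonal projection, in the norm given by the positive definite forms $\omega_kQ_{k,I_k}$, onto a subspace containing $(g_k^*,y_k^*)_k$. It does not increase the sum either. Hence, $V_{t+1}\le\rho^2V_t$.

At initialization, $\|a_k\|\le\|w^*\|$, $\|b_k\|\le2\|w^*\|$, and $e_k\le\frac12\|w^*\|^2$. Thus, $V_1=O(\|w^*\|^2)$. After step 4, $w-w^*=a_k-b_k$, so $\|w-w^*\|^2=O(V_n)$. The constants depend only on the certificate and the shares. Finally, the relative error of $F$ is at most $\kappa\|w-w^*\|^2/\|w^*\|^2$. □

## Appendix B: Proof of Lemma 2

Multiplying every $\phi_k$ by $\mu/\mu'\le1$ keeps it admissible. We may therefore work with $\Phi=\sum_k\omega_k\phi_k+\frac{\mu'}2\|\cdot\|^2$ in place of (2).

**1) The chain.** Let $\mathcal H$ be the orthogonal sum of $n+1$ copies of a finite-dimensional space containing all vectors of the obstruction. The copies are called blocks $0,\dots,n$. For a vector $Z$, write

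$$\tilde Z=\Big(Z,\ \rho Z,\ \dots,\ \rho^{n-1}Z,\ \frac{\rho^nZ}{\sqrt{1-\rho^2}}\Big).$$

Fix a user, omit $k$, and put $Y=G+X$ and $m=nI$. For $0\le t<n$ and $1\le i\le I$, define

$$g_{tI+i}=(G,\rho G,\dots,\rho^{t-1}G,\ \rho^tP_i,\ 0,\dots,0),\qquad q_{tI+i}=\rho^{2t}h_i.$$

Also put $g_{m+1}=\tilde G$ and $q_{m+1}=0$. Conditions (4a)–(4c) give, respectively,

$$\langle g_i-g_j,g_l\rangle=0\qquad(l<i<j),\tag{B.1}$$

$$q_j\le\langle g_j-\tilde G,\tilde Y\rangle,\tag{B.2}$$

$$q_i-q_j\ge\max\{0,\langle g_i-g_j,g_i\rangle\}\qquad(i<j).\tag{B.3}$$

For (B.3), note that $\langle g_{tI+i}-g_j,g_{tI+i}\rangle=\rho^{2t}\langle P_i-G,P_i\rangle$ for every $j>tI+i$, by (4a).

**2) The losses.** Let $U:\mathcal H\to\mathbb R^d$ be a linear isometry, and let $\nu\ge0$. Define

$$\psi^{(i)}(y)=\max_{j\le i}\big[\langle Ug_j,y\rangle+q_j+\nu(m+1-j)(1+\|y\|)\big],$$

$$\phi^{(i)}(x)=\min_y\big[\psi^{(i)}(y)+\tfrac12\|x-y\|^2\big].$$

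The Moreau envelope $\phi^{(i)}$ is convex and has the 1-Lipschitz gradient $x-y$, where $y$ is the minimizer. The user's loss is $\phi=\phi^{(m+1)}$.

For $\nu=0$, inequality (B.2) shows that the last affine function is maximal at $y=-U\tilde Y$. Hence, $\nabla\phi(x^*)=U\tilde G$ at $x^*=-U\tilde X$. Since $\sum_k\omega_k\tilde G_k=\mu'\tilde X$, the point $x^*$ minimizes the resulting objective $\Phi_0$. For $\nu>0$,

$$\Phi_0(x)\le\Phi(x)\le\Phi_0(x)+C\nu(1+\|x\|),\tag{B.4}$$

where $C$ is independent of $d$ and $U$. This holds because, for $\nu=0$, the minimizer $y$ is within distance $B=\max_j\|g_j\|$ of $x$.

**3) Later pieces are hidden.** Let $\nu>0$ and $0<\zeta\le\nu/(1+B+\nu m)$. We claim that $\phi$ and $\phi^{(i)}$ have the same value and gradient at any $x$ satisfying

$$|\langle U(g_i-g_j),x\rangle|\le\zeta\|x\|\qquad\text{for all }j>i.\tag{B.5}$$

Let $y$ be the minimizer in $\phi^{(i)}(x)$. Optimality gives $x-y=U\bar g+\xi u$, where $\bar g$ is a convex combination of $g_1,\dots,g_i$, $0\le\xi\le\nu m$, and $u$ is a subgradient of the norm at $y$. Consequently, $y=\chi(x-U\bar g)$ for some $\chi\in[0,1]$, and $\|x\|\le\|y\|+B+\nu m$. For $j>i$, the $i$-th term at $y$ exceeds the $j$-th by at least

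$$-\zeta\|x\|+\big[q_i-q_j-\chi\langle g_i-g_j,\bar g\rangle\big]+\nu(1+\|y\|).$$

The bracket is nonnegative by (B.1) and (B.3). The other two terms have a nonnegative sum by the choice of $\zeta$. Thus, $\psi^{(m+1)}(y)=\psi^{(i)}(y)$. Since $\psi^{(m+1)}\ge\psi^{(i)}$ everywhere, $y$ also solves the problem defining $\phi(x)$. This proves the claim.

**4) Random rotation.** Fix an algorithm, take $\zeta$ small enough for all users, and draw $U$ uniformly. Consider a reference run in which the $i$-th evaluation of each user is answered with $\phi^{(i)}$.

Suppose that this evaluation occurs in global iteration $t+1$. Its point $x$ depends only on the seed and on the restriction of $U$ to the subspace $W$ spanned by blocks $0,\dots,t-1$ and by that user's vectors $g_1,\dots,g_{i-1}$. By construction and (B.1), $g_i-g_j\perp W$ for $j>i$. Conditionally on the seed and this restriction, $U(g_i-g_j)$ is uniform on a sphere in $(UW)^\perp$. By Markov's inequality, (B.5) fails for a given $j$ with probability at most

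$$\frac{\|g_i-g_j\|^2}{\zeta^2(d-\dim\mathcal H)}.$$

Likewise, the reference output $\hat w$ depends on $U$ only through blocks $0,\dots,n-1$. Let $f$ be the unit vector along the last block of $\tilde X$. Then $|\langle Uf,\hat w\rangle|\le\zeta\|\hat w\|$, except with probability $O(1/d)$.

For large $d$, all these finitely many events hold with probability above $1/2$. When they hold, step 3 and induction show that the true run equals the reference run. Since $\langle f,\tilde X\rangle=\rho^n\|\tilde X\|$, we then have

$$\|\hat w-x^*\|\ge\rho^n\|x^*\|-\zeta\|\hat w\|,\qquad\text{so}\qquad\|\hat w-x^*\|\ge\frac{\rho^n-\zeta}{1+\zeta}\|x^*\|.$$

By (B.4),

$$\Phi(\hat w)-\min\Phi\ge\tfrac{\mu'}2\|\hat w-x^*\|^2-O(\nu),\qquad\Phi(0)-\min\Phi\le\tfrac{1+\mu'}2\|x^*\|^2+O(\nu).$$

We have $\mu'/(1+\mu')\ge1/\kappa$ and $\zeta\le\nu$. For small $\nu$, the relative error therefore exceeds $\rho^{2n}/(2\kappa)$. By averaging, some fixed $U$ causes this with probability above $1/2$ over the seed. □

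## Appendix C: Proof of Lemma 3

**1) Properties of resistant pairs.** Resistance depends only on the Gram matrix of $(G,Y)$. Scaling and orthogonal sums show that these Gram matrices form a convex cone. Every resistant pair satisfies

$$\rho\|G+Y\|\le\|Y-G\|.\tag{C.1}$$

Indeed, (4c) gives $h_1\ge\langle P_1-G,P_1\rangle$. With (4b), this yields

$$\frac{\langle G,Y\rangle}{1-\rho^2}\le\langle P_1,G+Y\rangle-\|P_1\|^2\le\tfrac14\|G+Y\|^2,$$

which is equivalent to (C.1). Conversely, if $\|G\|=\|Y\|$ and (C.1) holds, then the pair is resistant, with $P_i=(G+Y)/2$ and $h_i=0$.

We will use the following construction. Place triples $(\alpha_i,G_i,Y_i)$, $1\le i\le I$, in mutually orthogonal subspaces. Put $G=\sum_iG_i$, $Y=\sum_iY_i$, and $P_i=\alpha_i+\sum_{j<i}G_j$. Then (4a) holds, and

$$\langle P_i,Y\rangle=\langle\alpha_i,Y_i\rangle+\sum_{j<i}\langle G_j,Y_j\rangle,\qquad\langle P_i-G,P_i\rangle=\langle\alpha_i-G_i,\alpha_i\rangle.\tag{C.2}$$

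**2) A conic system.** The unknowns are the Gram matrix of $(G_1,\dots,G_K)$, the Gram matrices of triples $(\alpha_{k,i},G_{k,i},Y_{k,i})$, and numbers $u_k\ge0$. They range over a closed convex cone $\mathcal K$ with a compact base. Put $X=\sum_k\omega_kG_k/\mu$ and $Y_k=G_k+X$.

For each user, we require that its triples satisfy (4b) and (4c), through (C.2), for some numbers $h_{k,i}$. We also require

$$\operatorname{Gram}(G_k,Y_k)=\sum_i\operatorname{Gram}(G_{k,i},Y_{k,i})+u_k\operatorname{diag}(1,-1).\tag{C.3}$$

These requirements are linear, so they define a polyhedral cone $\mathcal P$.

**3) If $\mathcal K\cap\mathcal P=\{0\}$, there is a certificate.** By strict separation, some linear functional is nonnegative on $\mathcal P$ and negative on $\mathcal K\setminus\{0\}$. By Farkas' lemma, it is a combination of the constraints in which the variables $h_{k,i}$ cancel.

After division by $\omega_k$, denote the multipliers as follows: $M_k$ for (C.3), $\Delta_{k,i}\ge0$ for (4b), $\tau_{k,i}\ge0$ for the quadratic branch of (4c), and $z_{k,i}-\tau_{k,i}\ge0$ for its zero branch. Cancellation of the $h_{k,i}$ means that $\Delta_{k,i}=z_{k,i}-z_{k,i-1}$, with $z_{k,0}=\rho^2z_{k,I_k}$. Write $M_k=A_ka^2+B_kab+C_kb^2$. Summation by parts shows that the functional is

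$$\sum_k\omega_k\Big\{M_k(G_k,Y_k)-u_k(A_k-C_k)-\sum_i\Big[\tau_{k,i}\|\alpha_{k,i}\|^2-\langle\alpha_{k,i},\tau_{k,i}G_{k,i}+\Delta_{k,i}Y_{k,i}\rangle+Q_{k,i}(G_{k,i},Y_{k,i})\Big]\Big\}.$$

Its negativity gives (3b), (3c), and $A_k>C_k$.

Only $\tau_{k,i}\ge\Delta_{k,i}$ is still missing. Omit the indices. The form $Q-(\tau a+\Delta b)^2/(4\tau)$ has diagonal entries $A-\tau/4$ and $C-\Delta^2/(4\tau)$, and its off-diagonal entry does not depend on $\tau$. The second diagonal entry increases with $\tau$. The product of the two increases for $\tau\le\Delta\sqrt{A/C}$. Since $A>C>0$, we can raise any $\tau<\Delta$ to $\Delta\le z$ without losing positive definiteness. This gives a certificate.

**4) If $\mathcal K\cap\mathcal P\ne\{0\}$, there is an obstruction.** Take a nonzero element. The sum in (C.3) is the Gram matrix of a resistant pair. Adding a multiple of $\operatorname{diag}(1,-1)$ changes neither side of (C.1). Hence, $\rho\|G_k+Y_k\|\le\|X\|$.

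If $X=0$, then $G_k=Y_k=0$. Equation (C.3) forces $u_k=0$ and $G_{k,i}=Y_{k,i}=0$. Conditions (4b) and (4c) then force $h_{k,i}=0$ and $\alpha_{k,i}=0$, a contradiction. Thus, $X\ne0$.

Suppose that $\|G_k\|\le\|Y_k\|$. Increase $u_k$ in (C.3) until the two diagonal entries agree. The resulting matrix is positive semidefinite and satisfies (C.1), so it is resistant by step 1. The matrix $\operatorname{Gram}(G_k,Y_k)$ lies between this matrix and the sum in (C.3). It is resistant by convexity.

Suppose instead that $\|G_k\|>\|Y_k\|$, so that $\langle G_k+Y_k,X\rangle<0$. Add to both $G_k$ and $Y_k$ the positive multiple of $X$ that makes their sum orthogonal to $X$. Their norms become equal, and $\|G_k+Y_k\|$ decreases. The new pair is resistant by step 1.

After these changes, $\sum_k\omega_kG_k=\mu'X$ with $\mu'\ge\mu$. □

## Appendix D: Proof of Theorem 2

We have $H_1(\lambda)=\max\{1,1/(4\lambda)\}$. At its kink $\lambda=1/4$, we let $H_1'$ denote any number in $[-4,0]$. For $I\ge2$, the function $H_I$ is continuously differentiable. When $I\theta<\pi$, differentiation gives

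$$-\lambda H_I'=H_I\Big(1-I\tan\frac\theta2\cot\frac{I\theta}2\Big)=H_I-IH_I^2\,\frac{\sin I\theta}{\sin\theta}.\tag{D.1}$$

Testing the definition of $\Lambda$ on vectors supported on two users gives $\lambda_k<1+\omega_k/\omega_j$. Also, $H_I(\lambda)\ge1/(4\lambda)$. The minimum in (7) is therefore attained and positive. Denote it by $H^*$, and write $\rho=1-\sigma$.

**1) Certificates.** Fix $J>H^*$ and let $\mu=\sigma^2J$. Decrease every coordinate of a minimizer $\lambda$ slightly. The form $\sum_k\omega_k(\lambda_k-1)a_k^2$ is then negative definite on $\{\bar a=0\}$, and we can choose $J_k>H_{I_k}(\lambda_k)$ with $\sum_k\omega_kJ_k<J$. Set

$$M_k(a,b)=(\lambda_k-1)a^2-a(b-a)+\sigma^2J_k(b-a)^2.$$

The left side of (3c) equals

$$\sum_k\omega_k(\lambda_k-1)a_k^2-\frac{\bar a^2}\mu\Big(1-\frac{\sum_k\omega_kJ_k}J\Big).$$

This is nonpositive for all $a$ once $\mu$ is small.

Now fix a user. Put

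$$\vartheta=\min\{\theta(\lambda_k),\pi/I\},\qquad\chi_i=(i-I/2)\vartheta,\qquad\xi_i=\frac{\sin\chi_i}{\sin\chi_I},\qquad z_i=\rho^{-\xi_i}.$$

The numbers $\xi_i$ increase from $-1$ to $1$. Hence, $z_0=\rho^2z_I$ and $\Delta_i\ge0$. Take all $\tau_i$ equal to one number $\tau$. After replacing $b$ by $b/\sigma$, the form $Q_i-(\tau a+\Delta_ib)^2/(4\tau)$ converges, as $\sigma\to0$, to

$$\Big(\lambda_k-\frac\tau4\Big)a^2+\frac{\xi_i+\xi_{i-1}}2\,ab+\Big(J_k-\frac{(\xi_i-\xi_{i-1})^2}{4\tau}\Big)b^2.$$

At $\tau_0=4\lambda_k\sin^2(\vartheta/2)\le1$, the sum-to-product formulas turn this into

$$\Big(\sqrt{\lambda_k}\cos\frac\vartheta2\;a+\frac{\sin((\chi_i+\chi_{i-1})/2)}{2\sqrt{\lambda_k}\sin\chi_I}\,b\Big)^2+\big(J_k-H_I(\lambda_k)\big)b^2.$$

Taking $\tau$ slightly below $\tau_0$ makes the limit positive definite. Since $0<\tau<1$, $\Delta_i\to0$, and $z_i\to1$, both (3a) and (3b) hold for small $\sigma$. Thus, $1-\rho^*\ge\sqrt{\mu/J}$ for small $\mu$.

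**2) Optimality condition.** The vectors $(\omega_k\|S_k\|^2)_k$ with $\sum_k\omega_kS_k=0$ form a closed convex cone. The set $\Lambda$ consists of the positive $\lambda$ for which $\lambda-\mathbf 1$ lies in the polar of this cone. The objective in (7) is a sum of differentiable and convex functions. At a minimizer, the first-order condition therefore provides vectors $S_k$ such that

$$\sum_k\omega_kS_k=0,\qquad\sum_k\omega_k(\lambda_k-1)\|S_k\|^2=0,\qquad\|S_k\|^2=-H_{I_k}'(\lambda_k).\tag{D.2}$$

In steps 3 and 4, $\lambda$ is any point of $\Lambda$ that satisfies (D.2). We put $\bar H=\sum_k\omega_kH_{I_k}(\lambda_k)$, and we let $x$ be a unit vector orthogonal to all $S_k$.

**3) Decomposition for one user.** Omit $k$, and write $H=H_I(\lambda)$ and $s=\|S\|$. We construct triples $(\alpha_i,S_i,x_i)$ in mutually orthogonal subspaces, and a number $\zeta$. Up to an isometry, they satisfy $\sum_iS_i=S$ and $\sum_ix_i=x$. They also satisfy

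$$\langle\alpha_i,x_i\rangle+\sum_{j<i}\langle S_j,x_j\rangle=\zeta,\qquad e_i:=\langle\alpha_i-S_i,\alpha_i\rangle\ge0,\qquad2\zeta-\sum_ie_i=H+\lambda s^2.\tag{D.3}$$

*Case $I=1$.* Take $\zeta=\max\{1,s/2\}$ and $\alpha_1=S/2+\zeta x$. Then $e_1=\zeta^2-s^2/4\ge0$. The last identity in (D.3) holds in each of the three possible situations: $\lambda>1/4$ with $s=0$, $\lambda=1/4$ with $s\le2$, and $\lambda<1/4$ with $s=1/(2\lambda)$.

*Case $I\ge2$ and $I\theta\ge\pi$.* Here $s=1/(2\lambda)$. Take $\zeta=s/2$, $\alpha_1=(S+sx)/2$, and $\alpha_i=0$ for $i\ge2$. Let the first subspace be the line through $\alpha_1$, let the last be its orthogonal complement, and let the others be trivial. Then $S_1=\alpha_1$ and all $e_i=0$, so (D.3) holds.

*Case $I\ge2$ and $I\theta<\pi$.* We use one-dimensional subspaces. With $\chi_i=(i-I/2)\theta$, set

$$\zeta_i=\frac{H\cos\chi_I}{\cos\chi_i},\qquad x_i^2=\frac{\tan\chi_i-\tan\chi_{i-1}}{2\tan\chi_I},\qquad\alpha_i=\frac{\zeta_{i-1}}{x_i},\qquad S_i=\frac{\zeta_{i-1}-\zeta_i}{x_i}.$$

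Then $\sum_ix_i^2=1$ and $\sum_iS_ix_i=0$. The first condition in (D.3) holds with $\zeta=\zeta_0=H$. Moreover,

$$e_i=\frac{\zeta_{i-1}\zeta_i}{x_i^2}=H^2\,\frac{\sin I\theta}{\sin\theta}>0.$$

The planar points with polar coordinates $(\zeta_i,\chi_i)$ lie on one line. Consecutive points are at distance $2H\sin\chi_I\,x_i^2$. Since $2\lambda(1-\cos\theta)=1$, the law of cosines gives

$$\zeta_{i-1}\zeta_i+\lambda(\zeta_{i-1}-\zeta_i)^2=\lambda\big(2H\sin\chi_I\,x_i^2\big)^2=Hx_i^4.$$

Dividing by $x_i^2$ and summing yields $\sum_ie_i+\lambda\sum_iS_i^2=H$. Comparison with (D.1) shows that $\sum_iS_i^2=-H_I'(\lambda)=s^2$. This proves (D.3).

**4) Obstructions.** Fix $0<\nu<\bar H$. Put

$$u_k=H_{I_k}(\lambda_k)+(\lambda_k-1)\|S_k\|^2-\nu,\qquad X=\frac x\sigma,\qquad G_k=S_k+\sigma u_kx.$$

By (D.2), $\sum_k\omega_kG_k=\sigma^2(\bar H-\nu)X$.

For one user, apply (C.2) with $G_i=S_i+\sigma ux_i$ and $Y_i=G_i+x_i/\sigma$. Let $e=\sum_ie_i$. By (D.3),

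$$\langle P_i,Y\rangle=\frac\zeta\sigma+O(1),\qquad\langle G,Y\rangle=2\zeta-e-\nu+O(\sigma^2).$$

The right side of (4b) is thus $(e+\nu)/(2\sigma)+O(1)$. Choose $h_1=(e+\nu/2)/(2\sigma)$. Then $(1-\rho^2)h_1\to e+\nu/2$, while the right sides of (4c) have a sum tending to $e$. For small $\sigma$, we can therefore choose $h_2,\dots,h_I$ to satisfy (4c). Condition (4b) holds as well, because $h_i\le h_1$.

This is an obstruction when $\mu=\sigma^2(\bar H-\nu)$. Hence, $1-\rho^*\le\sqrt{\mu/(\bar H-\nu)}$ for small $\mu$. Take $\lambda$ to be a minimizer, let $\nu\to0$ and $J\to H^*$, and use $\mu\kappa\to1$. This proves the theorem. Comparison with step 1 also shows that *every $\lambda\in\Lambda$ satisfying (D.2) is a minimizer.* □

## Appendix E: Proof of Corollaries 1–3

We use two elementary facts. First, vectors $S_k$ with prescribed lengths $s_k$ and $\sum_k\omega_kS_k=0$ exist exactly when $2\max_k\omega_ks_k\le\sum_k\omega_ks_k$. Second, let user 1 have share $\omega$. By the Cauchy–Schwarz inequality, a positive vector $(\lambda_1,\lambda',\dots,\lambda')$ belongs to $\Lambda$ if

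$$(1-\omega)(\lambda_1-1)=\omega(1-\lambda')\ge0.\tag{E.1}$$

**Corollary 1.** At $\lambda=\mathbf 1\in\Lambda$, we have $\theta=\pi/3$, $H_{I_k}=m_k$, and $-H_{I_k}'=s_k^2$. This point is a minimizer if and only if (D.2) holds. By the first fact, that is the stated condition.

**Corollary 2.** If $\omega_1\le1/2$, choose vectors $S_k$ of length $1/2$ with $\sum_k\omega_kS_k=0$. Otherwise, take the scalars $S_1=1-\omega$ and $S_k=-\omega$ for $k\ne1$. For every $\lambda\in\Lambda$,

$$\sum_k\omega_kH_{I_k}(\lambda_k)\ge\sum_k\frac{\omega_k}{4\lambda_k}\ge\sum_k\omega_k\big(\|S_k\|-\lambda_k\|S_k\|^2\big)\ge\sum_k\omega_k\big(\|S_k\|-\|S_k\|^2\big)=\omega(1-\omega).$$

Equality in the second step forces $\lambda_k=1/(2\|S_k\|)$. This point is $\mathbf 1$ or satisfies (E.1). In either case, it lies in $\Lambda$ and makes the third step an equality.

At this point, $\cos\theta(\lambda_k)=1-\|S_k\|$. The first step is an equality exactly when $I_k\theta(\lambda_k)\ge\pi$ for all $k$. For user 1, this reads $I_1\ge\pi/\arccos\omega$. For the others, the angle $\arccos(1-\omega)$ lies in $[\pi/3,\pi/2)$, so the condition is $I_k\ge3$.

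**Corollary 3.** Let user 1 be the user with $I$ local iterations. Take $\lambda'=1/4$ and $\lambda_1=(4-\omega)/(4(1-\omega))$, which satisfy (E.1). Put

$$S_1=\sqrt{-H_I'(\lambda_1)},\qquad S_k=-\frac{\omega S_1}{1-\omega}\quad(k\ne1).$$

The first two conditions in (D.2) hold by (E.1). We also have $S_1\le1/(2\lambda_1)$. This is an equality when $I\theta\ge\pi$. Otherwise, it follows from (D.1) and $I\tan\frac\theta2\ge\sin\frac{I\theta}2\cos\frac{I\theta}2$. Hence, $|S_k|\le2\omega/(4-\omega)\le2$, which is the third condition at the kink of $H_1$. The point is therefore a minimizer, and its value is (8). □

## References

[1] Z. Yang, M. Chen, W. Saad, C. S. Hong, and M. Shikh-Bahaei, "Energy efficient federated learning over wireless communication networks," arXiv:1911.02417.

[2] O. Shamir, N. Srebro, and T. Zhang, "Communication efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

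[3] C. T. Dinh et al., "Federated learning over wireless networks: Convergence analysis and resource allocation," arXiv:1910.13067.

[4] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," in *Proc. ICML*, 2022.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[6] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, 2018.

[7] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, 2023.

[8] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," arXiv:2101.09740.

[9] Y. Drori, "Exact oracle complexity for function-value suboptimality under weighted initial conditions," arXiv:2609.33360.

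[10] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929.

[11] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," arXiv:2005.05238.

[12] L. Briceño-Arias and F. Roldán, "Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting," arXiv:2601.12190.

[13] Z. Wang and Y. Wang, "Local updates in distributed optimization: Provable acceleration and topology effects," arXiv:2601.03442.

[14] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[15] J. Miller, C. Scherer, F. Jakob, and A. Iannelli, "Structure, analysis, and synthesis of first-order algorithms," arXiv:2603.24795.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

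[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[18] Y. Drori and A. B. Taylor, "Efficient first-order methods for convex minimization: A constructive approach," *Math. Program.*, 2020.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
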